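# Uniform Improvement of Test-Based Selection in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liebscher's rule selects the least complex submodel of a linear regression that passes a test against the full model. We ask how far its probability of mis-selection can be lowered without raising it at any parameter value. The errors are normal with unknown variance. With $k$ regressors, the rule needs a noncentrality of order at least $\sqrt k$. Suppose that complexity is the number of terms, the design is orthogonal, and at most $k^\rho$ terms are present. Then the sharp threshold for rules that are nowhere worse is $\max\{3,\,2(1+\sqrt\rho)^2\}\ln k$. For a bounded number of terms, the order $\ln k$ persists in correlated designs. For Liebscher's two other gradings of polynomial models, the thresholds are $\ln k$ and of order $k$.

**Keywords:** Linear Regression; Model Selection; Mis-Selection Probability; Domination

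## 1. Introduction

This paper concerns the choice of a submodel in a fixed-design linear regression. In the method of Liebscher [1], the analyst assigns a complexity to each submodel, tests each against the full model, and selects the simplest one not rejected. Related methods are due to Aitkin [2], Edwards and Havránek [3], and Tsao [4]. The method is judged in [1] by its probability of mis-selection (PMS). We call a rule *safe* if its PMS nowhere exceeds that of Liebscher's rule, and we ask how good a safe rule can be.

Decision theory has long been applied to model selection. Anderson [5] found the best rule for the degree of a polynomial under similarity and symmetry constraints. Stone [6] and Kempthorne [7] proved admissibility results for losses involving the fitted model. Improving a procedure conditionally on a sufficient statistic is classical; see Matthes and Truax [8]. Inadmissibility results were obtained by Cohen and Sackrowitz [9] for step-up tests and by Fithian *et al.* [10] for data splitting. We use this conditioning idea, together with a balancing ratio like that of Hastings [11].

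It is known that residual tests lose power in high dimension. Blanchard *et al.* [12] found a square-root barrier for residual-based stopping. They removed it by a second selection step, which yields oracle inequalities for squared error. Zheng *et al.* [13] studied the signal needed for all accepted models to contain the true variables. For unrestricted rules, the exact recovery threshold in orthogonal designs is $2(1+\sqrt\rho)^2\ln k$; see [14,15]. These results do not compare the PMS of two rules at every parameter value. To our knowledge, thresholds under such a constraint have not been studied.

Our findings are the following.

1) Apart from degenerate cases, Liebscher's rule can be uniformly improved for every design and grading.

2) If complexity is the number of terms, the gain can be as large as possible. A safe rule has PMS near the test level where the original PMS tends to one. Safety raises the recovery threshold exactly when $\rho<5/2-\sqrt6$.

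3) The subjective grading determines how much can be gained. Under one grading from [1], every safe rule needs a noncentrality of order $k$.

Section 2 describes the setting and the original rule. Section 3 contains the improved rule and the main theorems, which are discussed in Section 4. All proofs are in Section 5.

## 2. Models

Let
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
with $\beta$ and $\sigma>0$ unknown. The columns $X_1,\dots,X_k$ have unit length and span a space $L$ of dimension $k<n$. Put $\theta=X\beta$.

The submodels are finitely many distinct subspaces $L_\nu\subseteq L$ of dimensions $l(\nu)$. As in [1], they include $L$ and the zero model, which we index by $0$. Let $P_\nu$ and $P$ be the projections onto $L_\nu$ and $L$, and put
$$S_\nu=\|Y-P_\nu Y\|^2,\qquad R=\|Y-PY\|^2,\qquad \bar M(\nu)=(n-l(\nu))\frac{S_\nu-R}{S_\nu}.$$

Each submodel has a complexity $d(\nu)$. Model $\nu$ is *true* if $\theta$ lies in
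$$L_\nu^\circ=L_\nu\setminus\bigcup_{\mu\ne\nu,\ d(\mu)\le d(\nu)}L_\mu .$$
These sets are assumed nonempty, so $d$ increases strictly with inclusion.

A proper submodel is *accepted* if $\bar M(\nu)\le\chi^2_{k-l(\nu)}(1-\alpha(d(\nu)))$, with given levels $\alpha(d)\in(0,1)$. The full model is always accepted. Liebscher's rule $\nu^*$ takes an accepted model of least complexity and, among these, the one with the largest p-value. Remaining ties are broken by index.

The PMS of a possibly randomised rule $\hat\nu$ is $\mathbb P\{\hat\nu\ne\nu\}$, where $\nu$ is true. The rule is safe if
$$\mathbb P\{\hat\nu=\nu\}\ge\mathbb P\{\nu^*=\nu\}\quad\text{for all }\nu,\ \theta\in L_\nu^\circ,\ \sigma>0. \tag{1}$$
It *dominates* $\nu^*$ if, in addition, (1) is strict somewhere.

**Proposition 2.1.** Let the critical value of the zero model be less than $n$ (otherwise $\nu^*\equiv0$). Then $\nu^*$ is dominated if and only if the family contains at least three models.

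To measure the possible gain, we use the three gradings of [1, Example 4].

*Example 1 (degree).* The models are $L_l=\operatorname{span}(X_1,\dots,X_l)$, $0\le l\le k$, and $d(l)=l$. □

*Example 2 (number of terms).* The models are $L_J=\operatorname{span}(X_j:j\in J)$, $J\subseteq\{1,\dots,k\}$, and $d(J)=|J|$. □

*Example 3 (degree first, then number of terms).* The models are those of Example 2, and $d(J)=m(m-1)/2+|J|$ with $m=\max(J\cup\{0\})$. □

In these examples, the signal of the true model $\nu$ is the noncentrality
$$\Delta=\sigma^{-2}\min\{\|\theta-P_\mu\theta\|^2:L_\mu\subsetneq L_\nu\},$$
with $\Delta=\infty$ for $\theta=0$. The minimum is attained at a model with one parameter fewer.

**Assumption $\mathcal A$.** We have $k\to\infty$ and $k/n\to0$, and all levels equal a fixed $\alpha\in(0,1)$.

**Proposition 2.2.** Under Assumption $\mathcal A$, in each example, a true model with $1\le l(\nu)\le k/2$ satisfies
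$$\mathbb P\{\nu^*=\nu\}\le C(1+\Delta)/\sqrt k .$$

## 3. The Improved Selection Rule

We first describe the rule for Example 2 with orthogonal columns. Let $\mathbb P_0$ refer to $\theta=0$, $\sigma=1$. Let $\mathcal F_\nu$ be the $\sigma$-field generated by $(P_\nu Y,\|Y\|)$. Put
$$\lambda=\ln k,\qquad \tau=2\lambda+\sqrt\lambda,\qquad z_j=X_j^TY,\qquad \hat\sigma_I^2=\frac{S_I}{n-|I|},$$
$$\xi_{Ij}=z_j/\hat\sigma_I,\qquad H(I)=\{j:\xi_{Ij}^2>\tau\}.$$
For $I\subsetneq J$ with $|J|\le k/\lambda^3$, define
$$U_{IJ}=\Big\{\nu^*=I,\ H(I)=J,\ \max_{j\notin I}\xi_{Ij}^2>\tau+\lambda\Big\},\qquad V_{IJ}=\{\nu^*=J,\ H(I)=I\},$$
$$w_{IJ}=\frac{\mathbb P_0(U_{IJ}\mid\mathcal F_I)}{\mathbb P_0(V_{IJ}\mid\mathcal F_I)},\qquad \omega=\operatorname{ess\,sup}\sum_{I,J}w_{IJ}1_{V_{IJ}},$$
where $0/0=0$. We shall see that $\omega\to0$. The rule is as follows.

*Compute $\nu^*$. On $U_{IJ}$, replace $I$ by $J$ with probability $1/(1+\omega)$. On $V_{IJ}$, replace $J$ by $I$ with probability $w_{IJ}/(1+\omega)$. If no replacement is made, keep $\nu^*$.*

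Thus one omitted variable above about $3\ln k$ triggers the inclusion of all variables above about $2\ln k$. Occasional deletions compensate the smaller models exactly.

Let $\mathcal R(\hat\nu;s,D)$ be the supremum of the PMS over all parameters with $l(\nu)\le s$ and $\Delta\ge D$. The value $\theta=0$ forces $\liminf\mathcal R\ge\alpha$ for safe rules (Lemmas 5.1 and 5.4). Below, safety means that (1) holds exactly, at all parameter values, for each sufficiently large $k$.

**Theorem 3.1.** Consider Example 2 under Assumption $\mathcal A$.

1) For arbitrary designs and $A<3$, every safe rule has $\mathcal R(\hat\nu;1,A\ln k)\to1$.

2) Let the columns be orthogonal and $0\le\rho<1$, and put
$$A(\rho)=\max\{3,\ 2(1+\sqrt\rho)^2\}.$$
The rule above is safe, and $\mathcal R(\hat\nu;k^\rho,A\ln k)\to\alpha$ for $A>A(\rho)$. For $A<A(\rho)$, every safe rule has $\mathcal R(\hat\nu;k^\rho,A\ln k)\to1$.

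3) Fix an integer $s\ge1$ and $\kappa\in(0,1]$. Suppose that the principal submatrices of $X^TX$ of order $2s$ have all eigenvalues at least $\kappa$. Then there are a constant $A=A(s,\kappa,\alpha)$ and a safe rule with $\mathcal R(\hat\nu;s,A\ln k)\to\alpha$.

**Theorem 3.2.** Let Assumption $\mathcal A$ hold, and fix an integer $s\ge1$.

1) In Example 1, with arbitrary designs, some safe rule has $\mathcal R(\hat\nu;s,A\ln k)\to\alpha$ for all $A>1$. For $A<1$, the limit is $1$ for every safe rule.

2) In Example 3, with orthogonal columns, there is $c>0$ such that every safe rule has $\mathcal R(\hat\nu;s,ck)\to1$. Moreover, $\mathcal R(\nu^*;s,9k)\to\alpha$.

The constant $3$ has a simple origin. At $\theta=0$, a safe rule must select each model exactly as often as $\nu^*$ does. The $k$ one-term models together receive probability at most $k^{-1/2+o(1)}$. A share of $k^{-3/2}$ corresponds to $z_j^2\approx3\ln k$.

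## 4. Comparison of the Gradings

Table 1 summarises the results.

**Table 1. Signal $\Delta$ required for correct selection.**

| Grading | Design | True terms | Lower bound for $\nu^*$ | Best safe rule |
|---|---|---|---|---|
| Degree | arbitrary | bounded | order $\sqrt k$ | $\ln k$ |
| Number of terms | orthogonal | $\le k^\rho$ | order $\sqrt k$ | $A(\rho)\ln k$ |
| Number of terms | as in Theorem 3.1, 3) | bounded | order $\sqrt k$ | order $\ln k$ |
| Degree, then terms | orthogonal | bounded | order $k$ | order $k$ |

The rule in the second row does not depend on $\rho$. It attains the unrestricted threshold of [14,15] precisely when $\rho\ge5/2-\sqrt6\approx0.05$.

Randomisation is unnecessary if $n\ge k+2$. All replacement probabilities depend only on $(PY,R)$. The direction of $Y-PY$ is uniform and independent of this pair, so it can serve as the random device.

Unlike [1], we assume normal errors, and the theorems concern large $k$ and equal levels. We do not determine the size of the gain for small $k$, or the constants in the last two rows.

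## 5. Proofs

Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters of the statement. Under Assumption $\mathcal A$, $k$ is taken large. "With high probability" means with probability tending to one, uniformly over the parameters considered. The likelihood ratio with respect to $\mathbb P_0$ has the form
$$\Lambda=f(\|Y\|)\exp(\theta^TY/\sigma^2).$$

**Lemma 5.1.** Put $p_\nu=\mathbb P_0\{\nu^*=\nu\}$. At $\theta=0$, a safe rule selects $\nu$ with probability $p_\nu$ for every $\sigma$. For all parameters,
$$\mathbb P\{\hat\nu=\nu\}\le\Phi\big(\|\theta\|/\sigma+\Phi^{-1}(p_\nu)\big).$$

*Proof.* Let $\theta\to0$ in (1). Both sides sum to one over $\nu$, so all the limiting inequalities are equalities. The rule $\nu^*$ is scale invariant. The bound is the Neyman–Pearson lemma. □

In particular, the bound tends to zero if $p_\nu\to0$ and $\|\theta\|^2/\sigma^2\le(2-c)\ln(1/p_\nu)$.

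An *exchange from $\mu$ to $\nu$* is a pair of bounded functions $u,v\ge0$ of $Y$ with two properties. First, $u$ vanishes outside $\{\nu^*=\mu\}$ and $v$ vanishes outside $\{\nu^*=\nu\}$. Second, for every $\sigma$,
$$\mathbb E(u-v)=0\ \text{ for }\theta\in L_\mu,\qquad \mathbb E(u-v)\ge0\ \text{ for }\theta\in L_\nu .$$

**Lemma 5.2.** Let $(u_i,v_i)$ be finitely many exchanges from $\mu_i$ to $\nu_i$. Let $U_i$ be disjoint events with $u_i\ge1_{U_i}$ and $\sum_i(u_i-1_{U_i}+v_i)\le\omega$. Put $\nu^+=\nu_i$ on $U_i$, and $\nu^+=\nu^*$ elsewhere. Then some safe rule satisfies $\mathbb P\{\hat\nu\ne\nu^+\mid Y\}\le\omega$.

*Proof.* Replace $\mu_i$ by $\nu_i$ with probability $u_i/(1+\omega)$, and $\nu_i$ by $\mu_i$ with probability $v_i/(1+\omega)$. These probabilities sum to at most one. Exchange $i$ changes the selection probabilities of $\nu_i$ and $\mu_i$ by $\pm\mathbb E(u_i-v_i)/(1+\omega)$, which gives (1). Given $Y$, the result equals $\nu^+$ with probability at least $1/(1+\omega)$. □

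**Lemma 5.3.** Let $U\subseteq\{\nu^*=\mu\}$, $V\subseteq\{\nu^*=\nu\}$ and $\mathcal F\supseteq\mathcal F_\mu$. Suppose that $w=\mathbb P_0(U\mid\mathcal F)/\mathbb P_0(V\mid\mathcal F)$ is bounded. Let $U,V,w$ be invariant under a finite group of orthogonal maps, and let $\bar\Lambda$ be the group average of $\Lambda$. Assume that for each $\theta\in L_\nu$ and $\sigma$ there is an $\mathcal F$-measurable $\Lambda_0\ge0$ with $\bar\Lambda\ge\Lambda_0$ on $U$ and $\bar\Lambda\le\Lambda_0$ on $V$. Then $(1_U,w1_V)$ is an exchange.

*Proof.* We have $\mathbb E_0(1_U-w1_V\mid\mathcal F)=0$, and $\Lambda$ is $\mathcal F$-measurable for $\theta\in L_\mu$. For $\theta\in L_\nu$,
$$\mathbb E(1_U-w1_V)=\mathbb E_0(1_U-w1_V)(\bar\Lambda-\Lambda_0)\ge0. \tag{2}$$
□

Assumption $\mathcal A$ is in force in the next two lemmas. Write $\psi_l=\chi^2_{k-l}(1-\alpha)$ and $g_l=1-\psi_l/(n-l)$. Acceptance of $\nu$ means $R\ge g_{l(\nu)}S_\nu$. For $l\le k/2$, the Berry–Esseen theorem gives
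$$\psi_l=k-l+\Phi^{-1}(1-\alpha)\sqrt{2(k-l)}+O(1).$$
Hence, uniformly in this range,
$$g_l\to1,\qquad |g_l-g_{l-1}|\le C/n. \tag{3}$$

**Lemma 5.4.** 1) Let $\xi$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Then $\mathbb P\{\xi_1^2>y\}\le2e^{-y/2}$. For $m\le N/2$, the first $m$ coordinates have density
$$p(x)=c_{Nm}(1-\|x\|^2/N)^{(N-m-2)/2},\qquad c^m\le c_{Nm}\le C^m .$$

2) Let $k/2\le q\le k$, and let $Z/(n-k+q)$ have the law $\mathrm{Beta}(q/2,(n-k)/2)$. The density of $Z$ is at most $C/\sqrt k$. At points $y$ with $|y-q|\le k/4$, it is at least $ck^{-1/2}e^{-C(y-q)^2/k}$.

3) Let $\theta\in L_\nu$ and $l=l(\nu)\le k/2$. Then $\bar M(\nu)$ has the law in 2) with $q=k-l$. This statistic, the pair $(P_\nu Y,S_\nu)$, and the direction of $(P-P_\nu)Y$ are independent. The probability of accepting $\nu$ tends uniformly to $1-\alpha$.

*Proof.* Part 1) consists of the standard cap bound and the marginal density, in which
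$$c_{Nm}=\frac{\Gamma(N/2)}{\Gamma((N-m)/2)(\pi N)^{m/2}}.$$

In 2), the log-density is concave with mode $q+O(1)$. Its second derivative lies between $-C/k$ and $-c/k$ for $|y-q|\le k/4$. So the maximal density has order $k^{-1/2}$, and Taylor's formula gives the lower bound.

The distributional claims in 3) follow from the spherical symmetry of $Y-P_\nu Y$. Finally, $\bar M(\nu)=(S_\nu-R)/\sigma^2+O_{\mathbb P}(k/\sqrt n)$. The first term is $\chi^2_{k-l}$, and the remainder is $o_{\mathbb P}(\sqrt k)$. □

**Lemma 5.5.** Let $l=l(\nu)\le k/2$, $j=l-l(\mu)\ge1$ and $G=n(S_\mu-S_\nu)/S_\nu\ge0$. For a constant $C_0$, the following hold.

1) If $\bar M(\nu)\ge\psi_l-1$ and $G\ge C_0j$, then $\mu$ is rejected.

2) If $\mu$ is rejected, then $\bar M(\nu)\ge\psi_l-C_0j-G$.

*Proof.* Rejection of $\mu$ is equivalent to
$$\frac n{n-l}\big(\psi_l-\bar M(\nu)\big)<g_{l-j}G+n(g_{l-j}-g_l).$$
Both assertions follow from (3). □

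**Proof of Proposition 2.1.** Under $\mathbb P_0$, the vector $\zeta=PY/\|Y\|$ has a positive, rotation invariant density on the open unit ball of $L$, and is independent of $\|Y\|$. Each $\bar M(\nu)$ is a continuous even function of $\zeta$ that vanishes on $L_\nu$. The zero model is accepted exactly when $\|\zeta\|\le r_1$, for some $r_1\in(0,1)$.

Suppose there is an intermediate model $\mu$. Choose $\zeta_0$ of norm $r_1$, outside all proper submodels, and so close to $L_\mu$ that $\mu$ is accepted in a neighbourhood of $\zeta_0$. Choose $r_0<r_1$ exceeding $\|P_\nu\zeta_0\|$ for all proper submodels $\nu$. At nearby points of norm greater than $r_1$, an intermediate model is selected. Hence, for some intermediate $\nu$, the event
$$V=\{\nu^*=\nu,\ \|P_\nu\zeta\|<r_0\}$$
has positive probability. Put $U=\{\nu^*=0,\ \|P_\nu\zeta\|>r_0\}$.

Let $\mathcal F$ be generated by $\|Y\|$ and $e=P_\nu Y/\|P_\nu Y\|$. Then $\mathbb P_0(U\mid\mathcal F)$ is a positive constant. Intersect $U$ and $V$ with $\{\mathbb P_0(V\mid\mathcal F)\ge b\}$, where $b>0$ is so small that this event has positive probability. For the group $Y\mapsto\pm Y$ and $\theta\in L_\nu$,
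$$\bar\Lambda=f(\|Y\|)\cosh\big(\|P_\nu\zeta\|\,\|Y\|\,\theta^Te/\sigma^2\big).$$
Lemma 5.3 applies, with $\Lambda_0$ obtained by substituting $r_0$ for $\|P_\nu\zeta\|$. Inequality (2) is strict for $\theta\ne0$, so the rule of Lemma 5.2 dominates $\nu^*$.

With only two models, $\nu^*$ is an F-test. By Lemma 5.1 and completeness, a safe rule has the same conditional size given $\|Y\|$. The average of $\Lambda$ over a sphere $\|\theta\|=a$ in $L$ increases with $\|PY\|$ for fixed $\|Y\|$. By the Neyman–Pearson lemma, the safe rule has no greater average power on this sphere. Continuity then forces equality in (1). □

**Proof of Proposition 2.2.** Let $\mu$ have one parameter fewer than $\nu$ and attain $\Delta$. If $\nu^*=\nu$, then $\mu$ is rejected, so
$$\psi_l-C_0-G\le\bar M(\nu)\le\psi_l .$$
Here $G$ is independent of $\bar M(\nu)$, and $\mathbb EG=(1+\Delta)n/(n-l-2)$. Apply the density bound of Lemma 5.4. □

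By Lemmas 5.2 and 5.4, a construction has $\mathcal R\to\alpha$ once we show $\omega\to0$ and the following statement:

(S) *With high probability, acceptance of the true model implies that $\nu^+$ equals it.*

Our rules $\nu^+$ are scale invariant, so we take $\sigma=1$ when checking (S).

**Proof of Theorem 3.1.** 1) If $\nu^*=\{j\}$, then
$$g_1\big(\|Y\|^2-(X_j^TY)^2\big)\le R<g_0\|Y\|^2 .$$
By (3), this gives
$$\psi_0<\bar M(0)\le\psi_0+C+n(X_j^TY)^2/\|Y\|^2 .$$
Outside an event of $\mathbb P_0$-probability at most $2/k$, the last term is at most $4\lambda$ for all $j$. Lemma 5.4 yields
$$\sum_jp_{\{j\}}\le C\lambda/\sqrt k. \tag{4}$$
So some $j$ has $p_{\{j\}}\le C\lambda k^{-3/2}$. Apply Lemma 5.1 with $\theta=\sigma\sqrt{A\lambda}\,X_j$.

2) *Lower bound.* In view of 1), we may assume $\rho>0$ and $A<2(1+\sqrt\rho)^2$. We use the standard argument for unrestricted rules. Let $\sigma=1$, and put coefficients $\sqrt{A\lambda}$ on a uniformly chosen set of size $\lfloor k^\rho\rfloor$. The Bayes rule selects the largest $z_j$. The smallest active coordinate is $(\sqrt A-\sqrt{2\rho}+o_{\mathbb P}(1))\sqrt\lambda$, and the largest inactive one is $(\sqrt2+o_{\mathbb P}(1))\sqrt\lambda$. Hence the Bayes probability of success tends to zero.

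*Safety.* Both $\nu^*$ and each $H(I)$ consist of indices of the largest $z_j^2$. Fix $I\subsetneq J$, and put $l=|J|\le k/\lambda^3$, $m=l-|I|$ and $N=n-|I|$. Given $\mathcal F_I$, the $\xi_{Ij}$ with $j\notin I$ are, under $\mathbb P_0$, spherical coordinates as in Lemma 5.4. Both $U_{IJ}$ and $V_{IJ}$ lie in the $\mathcal F_I$-measurable event $\{I\subseteq H(I)\}$. We work on this event.

We have $p(x)\le C^m\exp(-(1-\gamma)\|x\|^2/2)$ with $\gamma=(m+2)/N=O(\lambda^{-3})$. On $U_{IJ}$, the $m$ squared coordinates indexed by $J\setminus I$ exceed $\tau$, and one exceeds $\tau+\lambda$. Integration gives
$$\mathbb P_0(U_{IJ}\mid\mathcal F_I)\le C^mk^{-m-1/2}e^{-m\sqrt\lambda/2}. \tag{5}$$

For a lower bound on $V_{IJ}$, consider three events:

(a) $2\lambda+5\le\xi_{Ij}^2\le2\lambda+6$ for all $j\in J\setminus I$;

(b) $\psi_l-1\le\bar M(J)\le\psi_l$;

(c) $z_j^2\le(2\lambda+4)(S_J-R)/(k-l)$ for all $j\notin J$.

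They are conditionally independent by Lemma 5.4. In (a), $\|x\|^4/N=O(m/\lambda)$, and therefore
$$p(x)\ge c^m\exp\big(-\|x\|^2/2-\|x\|^4/(2N)\big)\ge c^mk^{-m}.$$
The three conditional probabilities are thus at least $(c/\sqrt\lambda)^mk^{-m}$, $c/\sqrt k$ and $1-2e^{-2}$.

Conditions (b) and (c) imply, for $j\notin J$,
$$\xi_{Ij}^2\le(2\lambda+4)\frac{\psi_l}{k-l}\cdot\frac{n-l+m}{n-l}<2\lambda+5 .$$
Together with (a), this shows that $H(I)=I$ and that $J$ is the best model of its size. A model $K$ with $|K|<l$ has $S_K-S_J\ge2\lambda(l-|K|)S_J/n$, and is rejected by Lemma 5.5. Hence $V_{IJ}$ occurs, and
$$\mathbb P_0(V_{IJ}\mid\mathcal F_I)\ge(c/\sqrt\lambda)^mk^{-m-1/2}. \tag{6}$$

By (5) and (6), $w_{IJ}\le(C\sqrt\lambda\,e^{-\sqrt\lambda/2})^m$. For given $Y$ and $m$, at most one $V_{IJ}$ occurs. Summing over $m\ge1$ shows $\omega\to0$.

Now average $\Lambda$ over the sign changes of $z_j$, $j\in J\setminus I$. For $\theta\in L_J$, the result is an $\mathcal F_I$-measurable factor times
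$$\prod_{j\in J\setminus I}\cosh(\beta_jz_j/\sigma^2).$$
Substituting $\sqrt\tau\,\hat\sigma_I$ for each of these $z_j$ gives the function $\Lambda_0$ of Lemma 5.3. The $U_{IJ}$ are disjoint, so the rule of Section 3 is the safe rule of Lemma 5.2.

*Verification of (S).* Let $J$ be true, with $|J|\le k^\rho$, $\Delta\ge A\lambda$ and $A>A(\rho)$. With high probability,
$$\max_{j\notin J}z_j^2\le2\lambda,\quad \min_{j\in J}z_j^2\ge(2+c)\lambda,\quad S_J\ge n(1-1/\lambda),\quad R\le n(1+1/\lambda).$$
Suppose that $J$ is accepted. Then $\nu^*=I\subseteq J$, and
$$n(1-1/\lambda)\le S_I\le R/g_{|I|}\le n(1+o(1)).$$
It follows that $H(I)=J$. If $I=J$, then $\nu^+=J$.

Otherwise, fix $A'$ with $3<A'<\min(A,25/8)$, and put $W=\{j\in J:z_j^2\le A'\lambda\}$. The event $U_{IJ}$ occurs unless
$$\emptyset\ne J\setminus I\subseteq W. \tag{7}$$
The Gaussian tail bound gives
$$\mathbb E|W|\le k^{\rho-(\sqrt A-\sqrt{A'})^2/2}\le k^{\rho-(\sqrt\rho-1/4)_+^2}\le k^{7/16}.$$
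So $|W|\le k^{0.45}$ with high probability.

If all active coefficients have $\beta_j^2\ge20\lambda$, then $W$ is empty with high probability. If not, fix $j_0\in J$ with $\beta_{j_0}^2<20\lambda$. With high probability, $A'\lambda<z_{j_0}^2\le21\lambda$. In case (7) we then have $j_0\in I$, and $I\setminus\{j_0\}$ is rejected. This model omits at most $|W|+1$ elements of $J$, each with $z_j^2\le21\lambda$. Lemma 5.5 gives
$$\psi_{|J|}-Ck^{0.45}\lambda\le\bar M(J)\le\psi_{|J|}.$$
This event has probability $O(k^{-0.05}\lambda)$, which proves (S).

3) Sign changes are no longer available. We use convexity of $\Lambda$ along a line instead.

*Notation.* Put
$$|e|_*=\max_{|K|\le2s}\|P_Ke\|,\qquad \eta=10s\sqrt\lambda,\qquad c_1=\frac{\kappa}{3\sqrt s},\qquad \delta=B\sqrt\lambda .$$
The constant $B$ will be large; in particular, $\delta\ge6\eta/c_1^2$. Call $\vartheta\in L_J$ *strong* if all its $|J|$ coefficients have modulus at least $7\delta/\sqrt\kappa$.

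Let $K\ne J$ and $|K|\le|J|\le s$. A strong $\vartheta$ has distance at least $7\delta$ from $L_K$. Hence, at any point $y$ with $|y-\vartheta|_*\le3\delta$,
$$S_K-S_J=\|(P_{K\cup J}-P_K)y\|^2-\|(P_{K\cup J}-P_J)y\|^2\ge16\delta^2-9\delta^2\ge\eta^2. \tag{8}$$

For $|I|<|J|\le s$, not necessarily nested, write
$$Y/\hat\sigma_I=t+x+r,\qquad t\in L_I,\quad x\in L_{I\cup J}\cap L_I^\perp,\quad r\perp L_{I\cup J}.$$
Under $\mathbb P_0$, given $\mathcal F_I$, the vector $x$ has the density $p$ of Lemma 5.4 with $N=n-|I|$ and $m=|J\setminus I|$. Given also $x$, the vector $r$ is uniform on the sphere $\|r\|^2=N-\|x\|^2$.

Let $U_{IJ}$ now be the event that $\nu^*=I$, that $\|x\|^2\le\sqrt{k\lambda}$, and that $|Y/\hat\sigma_I-\vartheta|_*\le\eta/2$ for some strong $\vartheta\in L_J$. These events are disjoint, because strong vectors of different models are at least $7\delta$ apart. On $U_{IJ}$,
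$$\|t+x-\vartheta\|\le\eta/2,\qquad |r|_*\le\eta,\qquad \|x\|\ge4\delta .$$
Put $x_i=x-i\delta x/\|x\|$ for $i=1,2$. Let $\pi_\nu(t,x)=\mathbb P_0(\nu^*=\nu\mid t,x,\hat\sigma_I)$, which does not depend on $\hat\sigma_I$.

*Claim.* There is $C_1$, independent of $B$, such that on $U_{IJ}$
$$\pi_J(t,x_1)\ge k^{-C_1},\qquad \pi_I(t,x_2)\ge k^{-C_1}. \tag{9}$$

To prove this, let $(\nu,x')$ be $(J,x_1)$ or $(I,x_2)$, and let $l=l(\nu)$. Consider $y'=t+x'+r'$, with $r'$ uniform on its sphere. The squared distance $D_0$ of $t+x'$ from $L_\nu$ is at most $\sqrt{k\lambda}$. At $y'$,
$$\bar M(\nu)=(n-l)\frac{D_0+\|Pr'\|^2}{D_0+\|r'\|^2}.$$
With $q=k-|I\cup J|$, this is an affine function of $Z=(n-k+q)\|Pr'\|^2/\|r'\|^2$. Its slope is $1+O(\sqrt{k\lambda}/n)$ and its intercept is $O(\sqrt{k\lambda})$. So the event $\psi_l-1\le\bar M(\nu)\le\psi_l$ corresponds to an interval for $Z$ of length at least $1/2$, within $C\sqrt{k\lambda}$ of $q$. By Lemma 5.4, it has probability at least $k^{-C}$.

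On this event $\|Pr'\|^2\le2q$, and the direction of $Pr'$ remains uniform. Apply the cap bound with $y=6s\lambda$ to an orthonormal basis of each $L_K$, $|K|\le2s$. It gives $|r'|_*^2\le24s^2\lambda\le\eta^2$ with conditional probability at least $1/2$.

By Lemma 5.5, it remains to show that $|r'|_*\le\eta$ implies
$$S_K-S_\nu\ge\eta^2\ \text{ at }y',\quad\text{for all }K\ne\nu\text{ with }|K|\le l. \tag{10}$$
For $\nu=J$, this is (8). For $\nu=I=\emptyset$, there is nothing to prove.

Let $\nu=I\neq\emptyset$ and $t=\sum_{i\in I}b_iX_i$. The eigenvalue condition provides $j\in J\setminus I$ such that $\gamma=X_j^Tx$ satisfies $\gamma^2\ge\kappa\|x\|^2/s$. At the original point, $I$ has the smallest residual sum of squares among models of its size. Replacing $i\in I$ by $j$ therefore gives
$$N\le\|x+r+b_iX_i-\gamma X_j\|^2\le N+b_i^2+2|b_i\gamma|-\gamma^2 .$$
Thus $|b_i|\ge|\gamma|/3$ for every $i\in I$. Since $K$ omits an element of $I$, the vector $h=t-P_Kt$ satisfies $\|h\|\ge c_1\|x\|$.

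For $e\perp L_I$, the value of $S_K-S_I$ at $t+e$ is the concave function
$$Q(e)=\|h\|^2+2h^Te-\|P_Ke\|^2 .$$
We know $Q(x+r)\ge0$. Since $h\in L_{I\cup K}$, both $|Q(x+r)-Q(x)|$ and $|Q(x_2+r')-Q(x_2)|$ are at most
$$2\|h\|\eta+2\|x\|\eta+\eta^2\le5\|h\|\eta/c_1 .$$
Concavity on the segment from $0$ to $x$ now yields
$$Q(x_2+r')\ge\frac{2\delta}{\|x\|}\|h\|^2-\frac{10\|h\|\eta}{c_1}\ge\|h\|\Big(2\delta c_1-\frac{10\eta}{c_1}\Big)\ge2\|x\|\eta\ge\eta^2 .$$
This proves (10), and hence (9).

*Safety.* Let $a(t,x)=\mathbb P_0(U_{IJ}\mid t,x,\hat\sigma_I)$. Let $a_i(t,\cdot)p$ be the density of the image of the measure $a(t,x)p(x)\,dx$ under $x\mapsto x_i$. Since $\|x\|^2-\|x_i\|^2\ge7\delta^2$, a change of variables gives
$$a_i(t,x_i)=a(t,x)\frac{p(x)}{p(x_i)}\Big(\frac{\|x\|}{\|x_i\|}\Big)^{m-1}\le2^se^{-3\delta^2}.$$
Define, with all functions evaluated at the observed $(t,x)$,
$$u=1_{U_{IJ}}+1_{\{\nu^*=I\}}\frac{a_2}{\pi_I},\qquad v=2\cdot1_{\{\nu^*=J\}}\frac{a_1}{\pi_J}.$$
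For $\theta\in L_{I\cup J}$ and fixed $(t,\hat\sigma_I)$, the likelihood ratio is a convex function $\Lambda(x)$, because $\|Y\|$ is then fixed. It is constant in $x$ if $\theta\in L_I$. Moreover,
$$\mathbb E(u-v)=\mathbb E_0\,1_{U_{IJ}}\{\Lambda(x)-2\Lambda(x_1)+\Lambda(x_2)\}.$$
As $x_1$ is the midpoint of $x$ and $x_2$, the pair $(u,v)$ is an exchange. By (9), Lemma 5.2 applies with
$$\omega=3\cdot2^s(k+1)^{2s}k^{C_1-3B^2},$$
which tends to zero for large fixed $B$.

*Verification of (S).* Let $J$ be true, with $|J|\le s$ and $\Delta\ge196\,\delta^2/\kappa$. Then $\theta/2$ is strong. With high probability, $|\varepsilon|_*\le4s\sqrt\lambda$. Also, every accepted $I$ with $|I|\le s$ has $\hat\sigma_I=1+o(1)$, because $R\le S_I\le R/g_{|I|}$.

Suppose that $J$ is accepted. By (8), either $\nu^*=J$, or $\nu^*=I$ with $|I|<|J|$. In the first case no $U_{JK}$ occurs, since its vector $x$ has norm at most $|\varepsilon|_*/\hat\sigma_J<4\delta$.

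In the second case, $\vartheta=\theta/\hat\sigma_I$ is strong and $|Y/\hat\sigma_I-\vartheta|_*\le\eta/2$. Furthermore,
$$\hat\sigma_I^2\|x\|^2=S_I-S_{I\cup J}\le R(g_{|I|}^{-1}-1)-(S_J-R)+|\varepsilon|_*^2 .$$
Both $R(g_{|I|}^{-1}-1)$ and $S_J-R$ equal $k+O_{\mathbb P}(\sqrt k)$. Hence $\|x\|^2\le\sqrt{k\lambda}$ with high probability, and $U_{IJ}$ occurs. □

**Proof of Theorem 3.2.** 1) The argument for (4) gives $p_1\le C\lambda/\sqrt k$. Lemma 5.1 proves the assertion for $A<1$.

For the construction, let $z_j$ be the coordinates of $Y$ in the Gram–Schmidt basis of the columns. Put
$$\xi_j^2=(n-j+1)z_j^2/S_{j-1},\qquad \tau'=\lambda+\sqrt\lambda .$$
For $0\le i<j\le s$, let $U_{ij}$ be the event that $\nu^*=i$ and that $j$ is the last index up to $s$ with $\xi_j^2>\tau'$. These events are disjoint. Let $V_j=\{\nu^*=j,\ \xi_j^2\le\tau'\}$.

By Lemma 5.5, $V_j$ contains the event
$$\{C_0s\le\xi_j^2\le C_0s+1,\quad \psi_j-1\le\bar M(j)\le\psi_j\}.$$
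Lemma 5.4 therefore gives
$$\mathbb P_0(V_j\mid\mathcal F_{j-1})\ge c/\sqrt k,\qquad \mathbb P_0(U_{ij}\mid\mathcal F_{j-1})\le2e^{-\sqrt\lambda/2}/\sqrt k .$$
For $\theta\in L_j$, the average of $\Lambda$ over the sign of $z_j$ is nondecreasing in $\xi_j^2$, given $\mathcal F_{j-1}$. Lemmas 5.3 and 5.2 yield a safe rule with $\omega\le Ce^{-\sqrt\lambda/2}$.

Let $l\le s$ be true and $\Delta\ge A\lambda$ with $A>1$. With high probability, $\xi_j^2\le\tau'$ for $l<j\le s$, and $\xi_l^2>\tau'$ if $l\ge1$. Acceptance of $l$ gives $\nu^*\le l$ and hence $\nu^+=l$. This is (S).

2) Let $m$ be the number of indices $j<k$ with $z_j^2\le1/4$. Since $\mathbb P_0\{z_1^2\le1/4\}>0.38$, we have
$$m\ge k/3,\qquad z_k^2\le k/24,\qquad R\ge n/2$$
outside an event of $\mathbb P_0$-probability at most $e^{-ck}$.

Let $K$ omit these $m$ indices and the index $k$. Then $S_K-R\le3m/8$, so
$$\bar M(K)\le3m/4<\chi^2_{m+1}(1-\alpha).$$
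Thus $K$ is accepted, and $d(K)\le k(k-1)/2<d(\{k\})$. It follows that $p_{\{k\}}\le e^{-ck}$. Lemma 5.1 gives the first assertion.

If $J$ is true and $\Delta\ge9k$, then with high probability $R\le2n$ and $z_j^2\ge4k$ for all $j\in J$. Every $K\not\supseteq J$ then has
$$\bar M(K)\ge(n-k)\frac{4k}{2n+4k}>\psi_0,$$
and is rejected. So $\nu^*=J$ whenever $J$ is accepted, and Lemma 5.4 completes the proof. □
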